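# The rate of convergence of match-length estimates of the von Neumann entropy for ideal quantum Gibbs ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson and Suhov showed that Grassberger's match-length estimator, applied to the occupation numbers of an ideal Bose or Fermi gas, converges to the von Neumann entropy. We find the rate for $N$ modes in a fixed momentum window, with a Hölder dispersion relation and away from Bose condensation. In one dimension the error is given, up to $O(1/\log N)$, by an entropy of the density of states. It detects fractal dimension, and for the free gas has order $\log\log N/\log N$. In dimension $d\ge2$ the error has order $(\log N)^{-1/d}$ infinitely often, and no reweighting of polylogarithmic size improves this order uniformly. For the free Fermi gas with Fermi level inside the window, the next term oscillates.

## 1 Introduction and basic facts

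The entropy of a classical source can be estimated without a model. At each position of a sample, one records how much of the sample must be read before the pattern seen occurs nowhere else. Grassberger [G] proposed averaging these *match lengths*. For an IID sequence of length $N$, the bias is $O(1/\log N)$.

Johnson and Suhov [J-S1] brought this method to quantum statistical mechanics. An eigenvector of the grand canonical density matrix of an ideal gas is labelled by occupation numbers $K_u$, one for each one-particle mode $u\in\mathbb Z^d$. Under the Gibbs distribution these are independent, and
$$\mathbb P(K_u=k)\propto e^{-a_uk},\qquad a_u=\beta\big(\theta(\|u\|/L)+\mu\big). \tag{1}$$
Here $k\in\{0,1\}$ for fermions and $k\in\mathbb Z_+$ for bosons, $L$ is the linear size of the system, and $\theta\ge0$ is a continuous dispersion relation. In their conventions $\mu>0$ for bosons, and the free gas has $\theta(t)=4\pi^2t^2$. They showed that the match lengths of one eigenvector recover the von Neumann entropy as $L\to\infty$. Their sequel [J-S2] treats Lempel–Ziv parsing in the canonical ensemble. Neither paper gives a rate.

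How fast can the convergence be? For smooth $\theta$ the source is almost IID on the scale of a match, so one might expect the IID rate. We show that two effects prevent this.

The first is spectral. A pattern of about $\log N$ occupation numbers determines the local energy to within $(\log N)^{-1/2}$, so only modes of nearly that energy are likely to repeat it. Matches are therefore too short, by an amount governed by the density of states.

The second appears when $d\ge2$, where the patterns are cubes. Their sides are integers of order $(\log N)^{1/d}$, and the rounding gives a larger error of the opposite sign. For fermions the entropy per mode is stationary on the Fermi surface, so the rounding errors there add coherently.

We set out the model in Section 2 and the results in Section 3. Sections 4–9 contain the proofs. Throughout, $\beta$, $\mu$ and the momentum window are fixed, and Bose condensation is excluded.

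## 2 Preliminary results

Write $\pi_a(k)=e^{-ak-\psi(a)}$ for the law of one mode, where $\psi(a)=\log(1+e^{-a})$ for fermions and $\psi(a)=-\log(1-e^{-a})$ for bosons. Its variance is $\sigma(a)^2=\psi''(a)$. Its entropy $s$ satisfies
$$s(a)=\psi(a)-a\psi'(a),\qquad s'(a)=-a\sigma(a)^2 .$$
Fix a compact interval $I$, contained in $(0,\infty)$ for bosons. There is $\kappa>0$ such that $\pi_a(k)\le e^{-\kappa}$ for all $a\in I$ and all $k$.

Fix $\zeta>0$ and put
$$Q=\{1,\dots,\lfloor\zeta L\rfloor\}^d,\quad N=|Q|,\quad \ell=\log N,\quad \lambda=\ell^{1/d},\quad\delta=\ell^{-1/2}.$$
For each $L$, let $K_u$, $u\in Q$, be independent with laws $\pi_{a_u}$. The *density of states* $\nu_L$ is the empirical distribution of the energies $a_u$. With $h(\nu)=\int s\,d\nu$, the von Neumann entropy per mode is $h(\nu_L)$.

**Assumption 1.** All $a_u$ lie in $I$. For some $\alpha>0$ and all large $L$, the sum of $|a_u-a_v|$ over neighbouring pairs in $Q$ is at most $N^{1-\alpha}$.

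**Assumption 2.** There is a probability measure $\nu$ with $\mathcal W(\nu_L,\nu)\le N^{-\alpha}$ for large $L$, where $\mathcal W$ is the $L^1$ Wasserstein distance. We then write $h=h(\nu)$.

Both assumptions hold in model (1) if $\theta$ is Hölder continuous on $[0,\zeta\sqrt d]$. In that case $\nu$ is the law of $\beta(\theta(\|x\|)+\mu)$ for $x$ uniform on $[0,\zeta]^d$.

Assumption 1 also holds, with $d=1$, for *any* $N$-dimensional one-particle Hamiltonian whose energies $a_u$ lie in $I$ and are listed in increasing order.

**Definition 3.** Divide the line into cells $[j\delta,(j+1)\delta)$. For a probability measure $\nu$ on $I$, let $p(a)$ be the mass of the cell containing $a$, and set
$$H_\delta(\nu)=\int s(a)\log\frac1{p(a)}\,d\nu(a),\qquad q(a)=\int e^{-|a'-a|/\delta}\,d\nu(a').$$

Without the weight $s$, this is the entropy which defines Rényi's information dimension [R].

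**Proposition 4.** *Uniformly in $\nu$ and $\delta\le1/2$:*

(a) *$\nu\{p\le\delta e^{-t}\}\le Ce^{-t}$, and hence $0\le H_\delta(\nu)\le h(\nu)\log(1/\delta)+C$.*

(b) *$\int (q/p)\,d\nu\le C$. Replacing $p(a)$ by $\nu[a-\delta,a+\delta]$ changes $H_\delta(\nu)$ by $O(1)$.*

(c) *If $\nu'$ is another probability measure on $I$ with $\mathcal W(\nu,\nu')\le\delta$, then $|H_\delta(\nu)-H_\delta(\nu')|\le C$.*

*Proof.* Part (a) holds because $O(1/\delta)$ cells meet $I$.

If the cells have masses $\nu_j$, then $\int(q/p)\,d\nu\le\sum_{i,j}\nu_je^{1-|i-j|}\le C$. Also $p(a)\le\nu[a-\delta,a+\delta]\le e\,q(a)$. This gives (b).

For (c), couple $a\sim\nu$ and $a'\sim\nu'$ optimally. Their cell indices satisfy $\mathbb E|j-j'|\le2$, so $j-j'$ has bounded Shannon entropy. Let $p''$ be the joint probability of the observed pair $(j,j')$. The variables $\log(p(a)/p'')$ and $\log(p'(a')/p'')$ are non-negative. Their means are the two conditional entropies, each at most the entropy of $j-j'$. Thus $\mathbb E|\log p(a)-\log p'(a')|\le C$. Finally, Cauchy–Schwarz and (a) give
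$$\mathbb E\big[|s(a)-s(a')|\log(1/p(a))\big]\le C\delta^{1/2}\log(1/\delta)\le C.\qquad\square$$

## 3 Main results

**Definition 5.** List $\mathbb Z_+^d$ as $z_1,z_2,\dots$, so that for every $k$ the first $k^d$ points form $\{0,\dots,k-1\}^d$. Put $\mathbf K_u(n)=(K_{u+z_1},\dots,K_{u+z_n})$. The symbols outside $Q$ may be arbitrary, for example further occupation numbers or blanks. Define
$$M_u=\inf\{n\ge1:\mathbf K_u(n)\ne\mathbf K_v(n)\text{ for all }v\in Q\setminus\{u\}\},\qquad R_u=\lceil M_u^{1/d}\rceil,$$
$$G_L=\frac1N\sum_{u\in Q}\frac{\ell}{R_u^d},\qquad \widetilde G_L=\frac1N\sum_{u\in Q}\frac{\ell}{M_u}.$$

Thus $R_u$ is the side of the smallest unrepeated cube at $u$, and $G_L$ is the estimator of [J-S1]. We use $\log N$ and entropy per mode. The formula printed there needs the corresponding factor $d\zeta^d$, which is one in the case treated there in detail. The variant $\widetilde G_L$ grows the pattern one site at a time, and equals $G_L$ when $d=1$.

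For stationary sources and fields, consistency of such estimators was studied by Shields [Sh], Kontoyiannis and Suhov [K-S], Kontoyiannis et al. [K-A-S-W] and Quas [Q]. The closest result on rates that we know is due to Jacquet and Szpankowski [J-Sz]:

*For a non-degenerate IID sequence on a finite alphabet with entropy $h$, the match length at a random position has mean $h^{-1}\log N+O(1)$ and variance $O(\log N)$.*

See also [G-K-B] on the resulting $O(1/\log N)$ bias. We know of no earlier rate for the sources (1).

Our almost sure statements hold under every coupling of the different values of $L$, including the product coupling of [J-S1].

**Theorem 6.** *Under Assumption 1, in every dimension, almost surely*
$$\widetilde G_L=h(\nu_L)+\frac{H_\delta(\nu_L)+O(1)}{\log N}.$$

**Corollary 7.** *Let $d=1$ and let Assumptions 1 and 2 hold. If the local dimension $D(a)=\lim_{r\to0}\log\nu[a-r,a+r]/\log r$ exists $\nu$-almost everywhere, then almost surely*
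$$\lim_{L\to\infty}\frac{\log N}{\log\log N}\,(G_L-h)=\frac12\int s(a)D(a)\,d\nu(a).$$
*For the free gas, almost surely*
$$G_L=h+\frac h2\,\frac{\log\log N}{\log N}+O\Big(\frac1{\log N}\Big).$$
*Up to $O(1/\log N)$, no source satisfying the assumptions has a larger error.*

In Section 6 we show that strictly increasing Hölder functions $\theta$ realise every limit in $(0,h/2]$. We also treat the Fibonacci Hamiltonian.

**Theorem 8.** *Let $d\ge2$, let Assumptions 1 and 2 hold, and put $c_\nu=\frac d2\int s^{1+1/d}\,d\nu$. The following hold almost surely.*

(a) *$\liminf\lambda(h-G_L)\ge0$, and $c_\nu\le\limsup\lambda(h-G_L)\le2c_\nu$.*

(b) *If $\nu$ is absolutely continuous, then $\lambda(h-G_L)\to c_\nu$.*

(c) *Suppose $\nu$ has a density $g$ of bounded variation on $\mathbb R$, continuous at $0$ in the case of fermions. Then*
$$G_L=h-\frac{c_\nu}{(\log N)^{1/d}}-\frac{A\,P\big((\log_2N)^{1/d}\big)+o(1)}{(\log N)^{3/(2d)}},\qquad P(t)=\sum_{k\ge1}\frac{\sin(2\pi kt+\pi/4)}{k^{3/2}}.$$
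*Here $A=0$ for bosons, and $A=\frac2\pi\,g(0)\big(d(\log2)^{1+1/d}\big)^{3/2}$ for fermions.*

Part (c) applies to the free gas with $\mu\ne0$. Indeed, the sum of the squares of two independent uniform variables on $[0,1]$ has density $\pi/4$ on $(0,1]$ and $\pi/4-\arccos t^{-1/2}$ on $[1,2]$. Further convolutions give continuous densities of bounded variation. For fermions, $A>0$ when the Fermi level lies inside the window, that is, when $0<-\mu<4\pi^2d\zeta^2$.

One might try to remove the error by averaging another function of $R_u$. Call weights $\varphi_L$ *admissible* if $\sup|\varphi_L|$ is bounded by a fixed power of $\ell$, and put $G_L^\varphi=N^{-1}\sum_u\varphi_L(R_u)$. A *flat band* is the source $a_u\equiv a$, with $a>0$ for bosons.

**Theorem 9.** *Let $\varphi_L$ be admissible.*

(a) *If $d\ge3$, then for Lebesgue-almost every flat band, $\limsup\lambda|G^\varphi_L-h|\ge c_\nu$ almost surely. The constant is optimal: the weights $\ell/(k-\frac12)^d$ give $\limsup\lambda|G_L^\varphi-h|\le c_\nu$ almost surely whenever Assumptions 1 and 2 hold.*

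(b) *If $d=2$, then for every non-degenerate compact interval $J$ of flat bands,*
$$\liminf_{L\to\infty}\ \lambda\sup_{a\in J}|\mathbb EG^\varphi_L-s(a)|>0 .$$

Continuity of $\theta$ alone, as assumed in [J-S1], gives no rate.

**Proposition 10.** *Let $\beta,\mu>0$ and $\varepsilon_L\to0$. In every dimension and for either statistics, there is a continuous $\theta$ with $0\le\theta(t)-4\pi^2t^2\le1$ for which, almost surely, $|G_L-h|\ge\varepsilon_L$ infinitely often. Here $h=\lim h(\nu_L)$.*

**Remark 11.** Changing the matching rule does restore the IID rate. For Hölder $\theta$, divide $Q$ into cubes of side $\lfloor\sqrt L\rfloor$, discard the remainder, and average the estimators $\widetilde G$ of these cubes. The energies in each cube meet at most two cells, so $H_\delta=O(1)$. The constants in Theorem 6 depend only on $d,I,\alpha$, and the exceptional probabilities in Lemma 12 are summable over the cubes and over $L$. The error is therefore $O(1/\log N)$ almost surely.

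The proofs rest on three lemmas. Put $\omega=\log\ell$. A quantity is *negligible* if it is $O(\ell^{-m})$ for every $m$. All estimates are for large $L$ and are uniform in the site.

Let $r=\lceil(10\ell/\kappa)^{1/d}\rceil$ and $n_1=r^d$. The *block* of $u$ is $u+\{0,\dots,r-1\}^d$. Call $u$ *good* if its block lies in $Q$ and the energies in it differ by at most $N^{-\alpha/2}$. Let $Q'$ be the set of good sites. For $u\in Q'$, define $M'_u$ like $M_u$, but with $v$ restricted to $Q'$.

**Lemma 12.** *Under Assumption 1, $|Q\setminus Q'|/N$ is negligible. For admissible $\varphi_L$ there is an event of probability at least $1-2N^{-8}$, determined by $(K_u)_{u\in Q}$, on which*
$$\frac1N\sum_{u\in Q}\varphi_L(M_u)-\frac1{|Q'|}\sum_{u\in Q'}\mathbb E\varphi_L(M'_u)$$
*is negligible.*

By Borel–Cantelli, it then suffices to compute expectations at good sites. Let $\nu'$ be the empirical distribution of their energies, and let $p,q$ now refer to $\nu'$. A good site is *regular* if $p(a_u)\ge e^{-\omega^2}$. By Proposition 4(a), the other good sites form a negligible fraction and contribute negligibly to $H_\delta(\nu')$.

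At a regular site write $a=a_u$ and $s=s(a)$. Let $\xi_1,\xi_2,\dots$ be IID with law $\pi_a$, and define
$$D_n=\sum_{i\le n}(\xi_i-\mathbb E\xi_i),\qquad S_n=-\sum_{i\le n}\log\pi_a(\xi_i)=ns+aD_n,\qquad Y=\delta\max_{n\le n_1}|D_n|,$$
$$T=\ell+\log p(a),\qquad\tau=\min\{n:S_n\ge T\}.$$

**Lemma 13.** *For regular $u$, the sequence $\xi$ can be coupled with the array so that the following holds. There is an event $\Omega$, whose complement has negligible probability, on which $Y\le\omega$ and $|M'_u-\tau|\le\omega^3$. Moreover,*
$$\mathbb E\big[|M'_u-\tau|;\Omega\big]\le C\big(1+\log^+(q(a)/p(a))\big).$$

For the last lemma, let $Z$ be standard normal conditioned on $|Z|\le\omega$, and put
$$\rho=d\,s^{1+1/d},\qquad b=\frac{a\sigma}{d\,s^{1/2+1/d}},\qquad X(a)=\lambda\big(s(a)^{-1/d}+\delta\,b(a)Z\big),\qquad\eta=\frac{\omega^4\lambda}{\ell},$$
$$\Psi(t)=\lceil t\rceil-t-\tfrac12,\qquad\Gamma(t)=c_\nu+\int\rho(a)\,\mathbb E\Psi(X(a)+t)\,d\nu(a).$$

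**Lemma 14.** *If $d\ge2$ and Assumptions 1 and 2 hold, then almost surely for large $L$,*
$$\Gamma(-2\eta)-C\omega^4/\lambda\ \le\ \lambda(h-G_L)\ \le\ \Gamma(2\eta)+C\omega^4/\lambda .$$

Comparing a match length with a first-passage time is familiar for independent strings; see Janson [J]. The correction $\log p(a)$ comes from a mixture estimate of the kind used in Bayesian redundancy theory by Clarke and Barron [C-B] and Haussler and Opper [H-O].

## 4 Proof of concentration

We use two elementary facts. First, if independent variables on $\mathbb Z^d$ have all atoms at most $e^{-\kappa}$, then for finite $B$ and $t\ne0$,
$$\mathbb P(K_{z+t}=K_z\text{ for all }z\in B)\le e^{-\kappa|B|}. \tag{2}$$
To see this, reveal the variables in increasing order of $\langle z,t\rangle$. Each equation prescribes a new variable in terms of an earlier one.

Second, in a finite family of words, define the depth of a word as one plus the length of its longest common prefix with another member. *Adding a word changes the depth of at most one old member.* For suppose it shares prefixes of lengths $m\le m'$ with two old members. These already share a prefix of length $m$, so the depth of the first does not change.

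*Proof of Lemma 12.* At most $drN^{1-1/d}$ blocks leave $Q$. The oscillation of the energies in any other block is at most the sum of the differences along its edges, and each edge lies in at most $n_1$ blocks. Hence
$$|Q\setminus Q'|\le drN^{1-1/d}+n_1N^{1-\alpha/2}.$$
Adding the missing words one at a time shows that $M_u\ne M'_u$ for at most $|Q\setminus Q'|$ good sites. So we may replace the average over $Q$ by the average of $\varphi_L(M'_u)$ over $Q'$.

By (2), the probability that some $M'_u$ exceeds $n_1$ is at most $N^2e^{-\kappa n_1}\le N^{-8}$. We may therefore truncate $M'_u$ at $n_1$.

Changing one occupation number alters at most $n_1$ of the words $\mathbf K_u(n_1)$. Each alteration is a deletion followed by an insertion, so at most $3n_1$ truncated depths change. The average thus moves by at most $\ell^C/N$.

McDiarmid's inequality [M] states that a function of independent variables, with coordinate oscillations $c_i$, differs from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum c_i^2)$. For $t=N^{-1/3}$ this is less than $N^{-8}$. $\square$

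From now on we drop the prime from $M'_u$, and define $R_u$ accordingly.

## 5 Proof of lower and upper bounds on match lengths

*Proof of Lemma 13.* The laws $\pi_a$, $a\in I$, have uniform exponential moments. Doob's inequalities give
$$\mathbb EY^2\le C,\qquad\mathbb P(Y>t)\le2e^{-ct^2}\quad(0\le t\le\omega). \tag{3}$$
The increments of $S_n$ are at least $\kappa$, and $\ell-\omega^2\le T\le\ell$. Since $S_{\tau-1}<T\le S_\tau$,
$$\tau\le\lceil\ell/\kappa\rceil,\qquad|\tau-T/s|\le1+CY\sqrt\ell . \tag{4}$$
Put $n_0=\lfloor\ell/(2\max_Is)\rfloor$. If $Y\le\omega$, all integers within $\omega^3+1$ of $\tau$ lie in $[n_0,n_1]$.

The total variation distance between $\pi_a$ and $\pi_{a'}$ is $O(|a-a'|)$. Coupling site by site, we can arrange that $\mathbf K_u(n_1)=(\xi_1,\dots,\xi_{n_1})$ outside an event of negligible probability, with $\xi$ independent of the variables of $Q$ outside the block of $u$.

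Call a good site *near* if its block meets that of $u$, and *far* otherwise. There are at most $n_1^2$ near sites. By (2), the probability that a near $v\ne u$ has $\mathbf K_v(n_0)=\mathbf K_u(n_0)$ is negligible. For $n_0\le n\le n_1$, let
$$V_n=\#\{v\text{ far}:\mathbf K_v(n)=(\xi_1,\dots,\xi_n)\},\qquad m_n=\mathbb E(V_n\mid\xi).$$

*The mean.* Suppose $Y\le\omega$, so that $\sum_{i\le n_1}\xi_i=O(\ell)$. Since a far site $v$ is good, its conditional probability of matching is $(1+o(1))\prod_{i\le n}\pi_{a_v}(\xi_i)$. The sum of these products over all good sites equals $|Q'|e^{-S_n}F_n$, where
$$F_n=\int\exp\Big(-(a'-a)D_n-n\big[\psi(a')-\psi(a)-\psi'(a)(a'-a)\big]\Big)\,d\nu'(a').$$
Write $t=|a'-a|/\delta$. Both $n/\ell$ and $\psi''$ are bounded above and away from zero. The exponent is therefore at least $-Yt-Ct^2$, and at most $Yt-ct^2\le C(1+Y^2)-t$. It follows that
$$e^{-Y-C}p(a)\le F_n\le e^{C(1+Y^2)}q(a).$$
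The near sites contribute at most $2n_1^2e^{-S_n}$ to the sum. This is a vanishing proportion, because $u$ is regular. Hence
$$|\log m_n-(T-S_n)|\le\Xi,\qquad\Xi:=C\big(1+Y^2+\log^+(q(a)/p(a))\big). \tag{5}$$
Since $q\le1$, we have $\Xi=O(\omega^2)$ when $Y\le\omega$.

*The variance.* Regard $\xi_1,\dots,\xi_n$ as a pattern on $B_n=\{z_1,\dots,z_n\}$. Suppose $t\ne0$ and $j=|B_n\cap(B_n+t)|>0$. Matches at both $v$ and $v+t$ require the pattern to agree with its translate on the overlap. Call this event $E_{n,t}$. By (2), its probability is at most $e^{-\kappa j}$.

Given a match at $v$, a match at $v+t$ also prescribes $n-j$ further independent variables. Matches on disjoint sets are conditionally independent. Therefore
$$\operatorname{Var}(V_n\mid\xi)\le(1+\chi)m_n,\qquad\chi=\sum_{n=n_0}^{n_1}\ \sum_{t\ne0:\ j>0}\mathbf 1_{E_{n,t}}e^{-\kappa(n-j)}.$$
Now $\mathbb E\chi\le n_1^3e^{-\kappa n_0}$, so $\mathbb P(\chi>1)$ is negligible.

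*The two bounds.* Let $\Omega_0$ be the event that the coupling succeeds, that $Y\le\omega$ and $\chi\le1$, and that no near $v\ne u$ matches to length $n_0$. On $\Omega_0$, for $n_0\le n\le n_1$, we have $M_u>n$ exactly when $V_n>0$. For integers $0\le j\le\omega^3$, the inequalities of Markov and Chebyshev, together with (5), give
$$\mathbb P(\Omega_0,\ M_u>\tau+j\mid\xi)\le m_{\tau+j}\le e^{\Xi-\kappa j},$$
$$\mathbb P(\Omega_0,\ M_u<\tau-j\mid\xi)\le2/m_{\tau-j-1}\le2e^{\Xi-\kappa j},$$
whenever $Y\le\omega$ and $\chi\le1$. Otherwise the left sides vanish.

Set $\Omega=\Omega_0\cap\{|M_u-\tau|\le\omega^3\}$. Taking $j=\lfloor\omega^3\rfloor$ shows that its complement has negligible probability. Summing $\min(1,3e^{\Xi-\kappa j})$ over $j$ gives $\mathbb E[|M_u-\tau|;\Omega]\le C(1+\mathbb E\Xi)$, and (3) completes the proof. $\square$

By (4), we also have
$$|M_u-T/s|+|M_u-\ell/s|\le C(1+Y)\sqrt\ell\quad\text{on }\Omega. \tag{6}$$

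## 6 The density of states

*Proof of Theorem 6.* Fix a regular site and put $t=T/s$. On $\Omega$ both $t$ and $M_u$ have order $\ell$, so
$$\frac\ell{M_u}=\frac\ell t-\frac{\ell(M_u-t)}{t^2}+O\Big(\frac{(M_u-t)^2}{\ell^2}\Big).$$
By (3) and (6), the last term has expectation $O(1/\ell)$ on $\Omega$.

Lorden's inequality [L] bounds the mean overshoot of a positive IID random walk, over any level, by $\mathbb ES_1^2/\mathbb ES_1$. With Wald's identity this gives $\mathbb E\tau=t+O(1)$. Both $\tau$ and $\ell/M_u$ are always $O(\ell)$, so the complement of $\Omega$ contributes negligibly. Lemma 13 now yields
$$\mathbb E\frac\ell{M_u}=\frac{\ell s}T+O\Big(\frac{1+\log^+(q/p)}\ell\Big),\qquad\frac{\ell s}T=s+\frac{s\log(1/p)}\ell+O\Big(\frac{\omega^4}{\ell^2}\Big).$$
Averaging over sites and using Proposition 4(b), we obtain $h(\nu')+(H_\delta(\nu')+O(1))/\ell$. Since $\mathcal W(\nu',\nu_L)$ is negligible, Proposition 4(c) and Lemma 12 finish the proof. $\square$

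*Proof of Corollary 7.* By Proposition 4, we may replace $\nu_L$ by $\nu$, and cell masses by $\nu[a-\delta,a+\delta]$. The functions $\log\nu[a-\delta,a+\delta]/\log\delta$ are uniformly integrable by Proposition 4(a), and converge to $D(a)$. As $\log(1/\delta)=\frac12\log\log N$, the limit follows.

Proposition 4(a) also gives the upper bound for all sources. For the free gas, $\nu[a-\delta,a+\delta]\le C\delta(a-\beta\mu)^{-1/2}$, and $\log(a-\beta\mu)$ is $\nu$-integrable. Hence $H_\delta(\nu)\ge h\log(1/\delta)-C$, which matches that bound. $\square$

**Example 15.** Let $d=\zeta=1$. On $[0,1]$, let $\theta$ be the distribution function of a number whose binary digits are independent and equal to $0$ with probability $\gamma\in(0,\frac12]$. Put $\theta(t)=t$ for $t\ge1$. Then $\theta$ is Hölder and strictly increasing.

Up to an affine map, $\nu$ is the self-similar measure which gives mass $\frac12$ to each of two adjacent intervals of lengths $\gamma$ and $1-\gamma$. Its local dimension is almost everywhere
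$$D=\frac{\log4}{-\log(\gamma(1-\gamma))};$$
see [F, Chapter 10]. The limit $Dh/2$ in Corollary 7 is therefore an arbitrary multiple of $h$ in $(0,h/2]$.

**Example 16.** Take the discrete Schrödinger operator on $\{1,\dots,N\}$ whose potential is a positive multiple of the Fibonacci word. List its modes by energy, taking $\mu$ large enough in the case of bosons.

Apart from a remainder of length $O(\sqrt N)$, the potential is a concatenation of copies of two words of length comparable to $\sqrt N$. The numbers of copies are within $O(1)$ of those given by their limiting frequencies. Cutting the bonds between copies is a perturbation of rank $O(\sqrt N)$. Applying the same decomposition to longer chains shows that the distribution functions of $\nu_L$ and $\nu$ differ by $O(N^{-1/2})$. So Assumption 2 holds.

At every positive coupling, this density of states has an almost everywhere constant local dimension $D\in(0,1)$; see Damanik, Gorodetski and Yessen [D-G-Y]. Hence, almost surely,
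$$G_L-h\sim\frac{Dh}2\,\frac{\log\log N}{\log N}.$$

## 7 The higher-dimensional case

*Proof of Lemma 14.* Fix a regular site and write $X=X(a)$. We claim that for integers $k\ge1$,
$$\mathbb P(X+\eta\le k)-e_k\le\mathbb P(R_u\le k)\le\mathbb P(X-\eta\le k)+e_k, \tag{7}$$
where $e_k=O(\delta)$ if $|k^d-\ell/s|\le\omega^2\sqrt\ell$, and $e_k$ is uniformly negligible otherwise.

The definition of $b$ gives
$$X^d=\ell/s+a\sigma s^{-3/2}\sqrt\ell\,Z+O(\omega^2). \tag{8}$$
Shifting $X$ by $\eta$ changes $X^d$ by an amount of exact order $\omega^4$. With (6), this proves the second case of the claim.

In the first case put $n_\pm=k^d\pm\lceil\omega^3\rceil$. By Lemma 13, up to negligible errors, $\mathbb P(R_u\le k)$ lies between $\mathbb P(S_{n_-}\ge T)$ and $\mathbb P(S_{n_+}\ge T)$. The Berry–Esseen theorem for $D_n$ is uniform in $a\in I$, and gives
$$\mathbb P(S_n\ge T)=\mathbb P(ns-a\sigma\sqrt n\,Z\ge T)+O(\delta),\qquad n=n_\pm.$$
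Here $\sqrt n=\sqrt{\ell/s}+O(\omega^2)$. By (8), the last event has the form $k^d\ge X^d+O(\omega^3)$. This proves (7).

Multiply (7) by $\ell(k^{-d}-(k+1)^{-d})$ and sum over $k$. These coefficients add up to $\ell$. In the first case there are $O(\omega^2)$ values of $k$, each with coefficient $O(1/\lambda)$. Since $\delta\le1/\lambda$, we find that $\mathbb E[\ell/R_u^d]$ lies between the two numbers $\mathbb E[\ell/\lceil X\pm\eta\rceil^d]$, up to $O(\omega^2/\lambda^2)$.

Now average over sites. By Assumption 2, $\nu'$ and $\nu$ can be coupled to within $\ell^{-2}$ outside an event of negligible probability. Such a change in $a$ moves $X$ by less than $\eta$. So we may integrate against $\nu$, provided we replace $\eta$ by $2\eta$.

Finally, Taylor's formula gives
$$\frac{\ell}{\lceil X\pm2\eta\rceil^d}=s-\frac\rho\lambda\big(\lceil X\pm2\eta\rceil-\lambda s^{-1/d}\big)+O\Big(\frac{\omega^2}{\lambda^2}\Big).$$
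Use $\mathbb EX=\lambda s^{-1/d}$, $\eta\le\omega^4/\lambda$ and Lemma 12. $\square$

*Proof of Theorem 8(a) and (b).* Since $|\Psi|\le\frac12$, we have $0\le\Gamma\le2c_\nu$. This gives the two outer bounds in (a).

Let $Z_*$ be standard normal. Put $b_*=b$ if $d=2$ and $b_*=0$ if $d\ge3$, and define
$$\Gamma_*(y,t)=c_\nu+\int\rho\;\mathbb E\Psi(ys^{-1/d}+b_*Z_*+t)\,d\nu .$$
The function $t+\Psi(t)$ is non-decreasing. Also $\lambda\delta=1$ if $d=2$, while $\lambda\delta\omega\to0$ if $d\ge3$. For fixed $\varepsilon>0$ and any $y=\lambda+o(1)$, Lemma 14 therefore implies
$$\Gamma_*(y,-\varepsilon)-C\varepsilon-o(1)\le\lambda(h-G_L)\le\Gamma_*(y,\varepsilon)+C\varepsilon+o(1). \tag{9}$$

As $\Psi$ is periodic with mean zero, the average of $\Gamma_*(y,-\varepsilon)$ over $0\le y\le y_0$ tends to $c_\nu$ as $y_0\to\infty$. Its upper limit is thus at least $c_\nu$. Consecutive values of $\lambda$ differ by $o(1)$, so (9) gives $\limsup\lambda(h-G_L)\ge c_\nu-C\varepsilon$. This proves (a).

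If $\nu$ is absolutely continuous, so is its image under $s^{-1/d}$, because $s'$ vanishes only at $0$. By the Riemann–Lebesgue lemma, for every integer $k\ne0$,
$$\int\rho\,e^{-2\pi^2k^2b_*^2}\,e^{2\pi ikys^{-1/d}}\,d\nu\to0\qquad(y\to\infty).$$
So the argument of $\Psi$ becomes uniformly distributed modulo one under the weight $\rho\,d\nu$. Since $\Psi$ is bounded and continuous off the integers, $\Gamma_*(y,\pm\varepsilon)\to c_\nu$. Part (b) follows from (9). $\square$

## 8 Fermions and the oscillating term

*Proof of Theorem 8(c).* Condition on $Z=z$, where $|z|\le\omega$. Put $f_z=s^{-1/d}+\delta zb$ and $w=\rho g$. Then $w$ has bounded variation, and $f_z\to f_0$ on $I$ with all derivatives, uniformly in $z$. Moreover,
$$f_0'(a)=a\sigma(a)^2/\rho(a).$$
So for large $L$, the function $f_z$ has at most one critical point.

The series $\Psi(t)=\sum_{k\ge1}\sin(2\pi kt)/(\pi k)$ converges boundedly off the integers. Hence
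$$\int w\,\Psi(\lambda f_z\pm2\eta)\,da=\sum_{k\ge1}\frac{\operatorname{Im}\big(e^{\pm4\pi ik\eta}J_z(2\pi k\lambda)\big)}{\pi k},\qquad J_z(t)=\int we^{itf_z}\,da. \tag{10}$$
For bosons, $f_z'$ is bounded away from zero. Integration by parts gives $J_z(t)=O(1/t)$, so (10) is $O(1/\lambda)$. Lemma 14 gives the result.

For fermions, enlarge $I$ to contain $0$ in its interior. We have
$$f_0(0)=(\log2)^{-1/d},\qquad f_0''(0)=\frac1{4\rho(0)},\qquad b(0)=0.$$
Thus $f_z$ has a single non-degenerate minimum, at distance $O(\omega\delta)$ from $0$. Its value is $f_z^*=f_0(0)+O(\omega^2/\ell)$. We claim that, uniformly in $z$ and $t\ge\lambda$,
$$J_z(t)=t^{-1/2}\Big(w(0)\sqrt{8\pi\rho(0)}\;e^{i(tf_z^*+\pi/4)}+o(1)\Big). \tag{11}$$

Take a smooth unimodal cut-off $\phi$, equal to one near $0$ and supported in $[-\varepsilon,\varepsilon]$. Split $w$ into three terms, and apply the standard estimates for oscillatory integrals [St, Chapter VIII].

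1. The term $w(0)\phi$ gives the right side of (11), by stationary phase.
2. The term $(w-w(0))\phi$ contributes at most $Ct^{-1/2}$ times its total variation, by van der Corput's second-derivative bound. This variation tends to zero with $\varepsilon$, since $w$ has bounded variation and is continuous at $0$.
3. The term $w(1-\phi)$ contributes $O_\varepsilon(1/t)$, by integration by parts.

Letting $L\to\infty$ and then $\varepsilon\to0$ proves (11). Since $\sum k^{-3/2}$ converges, (10) equals
$$\lambda^{-1/2}\Big(\frac2\pi g(0)\rho(0)^{3/2}P(\lambda f_z^*\pm2\eta)+o(1)\Big).$$
The function $P$ is uniformly continuous, and $\lambda f^*_z\pm2\eta=(\log_2N)^{1/d}+o(1)$. Averaging over $z$ and applying Lemma 14 completes the proof. $\square$

## 9 Other weights and rough dispersion relations

*Proof of Theorem 9(a).* For $d\ge3$, (6) gives $M_u^{1/d}=\lambda s^{-1/d}+o(1)$ on $\Omega$. Therefore $|R_u-\frac12-\lambda s^{-1/d}|\le\frac12+o(1)$, and
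$$\big|\ell/(R_u-\tfrac12)^d-s\big|\le\big(\tfrac12\rho+o(1)\big)/\lambda .$$
Averaging and applying Lemma 12 proves the upper bound.

For the lower bound, describe a flat band by $t=s(a)^{-1/d}$ and fix a small $\varepsilon>0$. Let $U_L$ be the set of $t>0$ for which either $\lambda t$ is within $\varepsilon$ of an integer, or
$$|\varphi_L(\lceil\lambda t\rceil)-t^{-d}|\le(\tfrac12-2\varepsilon)\,d\,t^{-d-1}/\lambda .$$
On each interval $((k-1)/\lambda,k/\lambda]$ the value $\varphi_L(\lceil\lambda t\rceil)$ is constant, whereas $t^{-d}$ has slope $-d\,t^{-d-1}$. So $U_L$ occupies at most a fraction $2\varepsilon+(1-4\varepsilon)+o(1)$ of this interval, locally uniformly in $t$.

By Fatou's lemma, $\liminf U_L$ occupies at most a fraction $1-2\varepsilon$ of every compact interval in $(0,\infty)$. By Lebesgue's density theorem it is null. Thus for almost every $t$, and hence almost every $a$, we have $t\notin U_L$ infinitely often.

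For these $L$, once they are large, $R_u=\lceil\lambda t\rceil$ on $\Omega$. Lemma 12 then gives $\lambda|G^\varphi_L-h|\ge(1-4\varepsilon)c_\nu-o(1)$. Let $\varepsilon\to0$ along a sequence. $\square$

*Proof of Theorem 9(b).* Suppose the quantity in the statement tends to zero along a subsequence. Choose $a_0\ne0$ in the interior of $J$, and put
$$s_0=s(a_0),\qquad y_0=\lambda s_0^{-1/2},\qquad k_0=\lfloor y_0\rfloor,\qquad c_k=\lambda(\varphi_L(k)-s_0).$$
Let $k_1$ maximise $(1+|c_k|)e^{-|k-k_0|}$, and set $B=1+|c_{k_1}|$. Then
$$|k_1-k_0|\le\log B=O(\omega),\qquad|c_{k_1+j}|\le Be^{|j|}.$$
Pass to a further subsequence on which $1/B$ and $(k_1-y_0)/B$ converge, and $c_{k_1+j}/B\to\gamma_j$ for every $j\in\mathbb Z$.

Fix $t\in\mathbb R$, and choose $a\to a_0$ with $\lambda s(a)^{-1/2}=k_1+t$. Let $R$ be the value of $R_u$ at a uniformly chosen good site of this flat band. Our supposition, Lemma 12 and Taylor's formula give
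$$\mathbb Ec_R=-2s_0^{3/2}(k_1+t-y_0)+o(1).$$
By (7), $R-k_1$ converges in law to $\lceil t+b(a_0)Z_*\rceil$. By (3) and (6), $\mathbb E[e^{2|R-k_1|};\Omega]$ is bounded. The complement of $\Omega$ contributes negligibly to $\mathbb Ec_R$. Hence
$$\mathbb E\,\gamma_{\lceil t+b(a_0)Z_*\rceil}=-2s_0^{3/2}\lim\frac{k_1+t-y_0}B . \tag{12}$$

The right side is affine in $t$, and $b(a_0)\ne0$. Gaussian convolution fixes affine functions. It is also injective on exponentially bounded functions, by uniqueness of the Laplace transform. So the step function $\gamma_{\lceil t\rceil}$ equals this affine function almost everywhere.

The slope must then vanish, which forces $B\to\infty$. In that case the right side of (12) is zero, so every $\gamma_j$ is zero. But $|\gamma_0|=\lim(B-1)/B=1$, a contradiction. $\square$

*Proof of Proposition 10.* Write $h[\theta]$ for the limiting entropy per mode. We construct
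$$\theta_j(t)=4\pi^2t^2+\sum_{i\le j}\eta_if_i(t),$$
with Lipschitz $f_i:[0,\infty)\to[0,1]$ and $\sum\eta_i\le1$, and take $\theta=\lim\theta_j$. Since $\mu>0$, there is $c>0$ such that $h[\theta_{j-1}]-h[\theta_{j-1}+\eta_j]\ge c\eta_j$ at every stage.

Suppose $\theta_{j-1}$ and $\eta_j>0$ have been chosen. By Theorems 6 and 8(a), the estimator is consistent for the locally Lipschitz function $\theta_{j-1}+\eta_j$. Using Lemma 12, choose $L_j>L_{j-1}$ so large that $\varepsilon_{L_j}\le c\eta_j/2$ and the following holds. For this dispersion relation there is an event of probability at least $1-2^{-j}$, determined by the occupation numbers in $Q$, on which
$$G_{L_j}\le h[\theta_{j-1}]-\tfrac34c\eta_j .$$

Choose $f_j$ equal to one at the finitely many radii $\|u\|/L_j$, $u\in Q$. Make its support so small that $|h[\theta_j]-h[\theta_{j-1}]|\le c\eta_j/8$. The event has the same probability under $\theta_j$ as under $\theta_{j-1}+\eta_j$.

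Finally, require the later $\eta_i$ to be so small that together they change this probability by at most $2^{-j}$, and the entropy by at most $c\eta_j/8$. Under $\theta$, we then have $h[\theta]-G_{L_j}\ge c\eta_j/2\ge\varepsilon_{L_j}$ with probability at least $1-2^{1-j}$. The result follows from Borel–Cantelli. $\square$
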